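\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1.3in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}^d}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Lift}{\mathcal{L}}
\newcommand{\jx}{\langle x\rangle}

\begin{document}

\title{Width as a Measure of Smoothness:\\ The Approximation Classes of Shallow ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Which functions of $d\geq2$ variables can be approximated at the rate $n^{-\alpha}$ by one hidden layer of $n$ ReLU neurons? Many sufficient conditions are known, but a necessary and sufficient one has been missing. We give one for the $L_2$ error on the sphere, with no restriction on the weights. A target is an integral of neurons against a unique even distribution, and its rate is determined exactly by the Besov regularity of that distribution, for every $\alpha$ below the saturation order $\frac{d+3}{2d}$. On any bounded domain, the same regularity determines the approximation exponent of every target supported in the interior, up to the saturation order $2$. The main step is a Bernstein inequality that remains valid when neurons collide and their weights blow up.
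\end{abstract}

\section{Introduction}

The expressive power of a model is understood once we can say exactly which targets it fits at a given rate. For polynomials, wavelets and splines this is classical. A direct theorem shows that some form of smoothness yields the rate, and an inverse theorem shows that the rate forces the same smoothness \cite{devore}. For the simplest neural networks, with one hidden layer of ReLUs, there is a long list of direct theorems. Characterizing their approximation classes in dimension $d\geq2$ has nevertheless remained open \cite{dhp,dnps}. The obstacle is that the neurons of a good approximation may be arbitrarily close to each other, with huge weights that almost cancel.

In this paper we show that such cancellations can be accounted for, at every scale, at the price of a constant. This has three consequences.
\begin{itemize}
\item Exact characterization: on the sphere, or equivalently on $\R^d$ with Student-distributed inputs, the approximation classes are Besov spaces and their Lorentz refinements, taken on the space of neurons.
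\item Bounded domains: on a ball, a cube or any other bounded open set, the same spaces give the exact exponent of every target supported away from the boundary, up to the exponent $2$.
\item Convexity: on the sphere, the targets with rate $n^{-\alpha}$ form a Banach space with an explicit norm when $\alpha<\frac12$. From the Monte Carlo rate $\alpha=\frac12$ up to saturation, no equivalent norm exists.
\end{itemize}

\subsection{Related Works}

\textbf{Direct theorems:} Barron's condition \cite{barron} gives the rate $n^{-1/2}$, and the sharp rate for integrals of neurons against finite measures is $n^{-(d+3)/(2d)}$ \cite{bach,sx}. These spaces can be described through the Radon transform \cite{owss,pn}. Other sufficient conditions include weighted variation \cite{dnps}, Sobolev regularity \cite{pet98,msx} and $L_p$ conditions in the Radon domain \cite{ht}.

\textbf{Inverse theorems:} For $d=1$ a network is a free-knot spline, and the problem was solved by Petrushev \cite{pet88}. For $d\geq2$, the inverse theorems that we know of assume bounded weights \cite{emw}, or depend on the separation between neurons \cite{mnpw}, or give an embedding that does not match a direct theorem \cite{gknv}. The closest recent work is that of Liu, Mao, Siegel and Xu \cite{lmsx}, who study inverse approximation on the sphere for neurons that are fixed in advance and quasi-uniform. Our neurons and weights are free.

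\textbf{Ridgelets and scattered shifts:} Ridgelets and the smoothness spaces built on them are due to Cand\`es \cite{candes}. He also put forward the thesis that networks do not approximate faster than ridgelet thresholding \cite{ties}. We prove a statement of this kind for unrestricted ReLU networks, together with its converse. Diagonalizing the neuron by spherical harmonics is standard \cite{blm,bach}. Our direct theorem follows DeVore and Ron \cite{dr}, who replace each wavelet by a number of kernel translates that depends on its coefficient.

\textbf{Multilevel sampling:} We use independent random approximants with unequal budgets, as in multilevel Monte Carlo \cite{giles}. Jacot \cite{jacot} used that method to show that approximation classes of Boolean circuits are convex up to a constant at rates slower than $n^{-1/2}$. Corollary \ref{cor:convex} is an explicit and sharp counterpart for shallow networks.

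\section{Setup and Main Results}

We compare two measures of the complexity of a target: the width needed to approximate it, and the regularity of the weights that represent it exactly. Throughout,
\[
d\geq2,\qquad s=\frac{d+3}{2},\qquad \alpha_d=\frac sd,\qquad \frac1\tau=\alpha+\frac12 .
\]
The constants in $\lesssim$ and $\asymp$ may depend on $d$, on the exponents, and on fixed wavelets, domains and cutoffs. They never depend on the width, the weights or the target.

\subsection{Network approximation}

Let $\Sigma_n$ be the set of functions
\[x\mapsto \ell_0(x)+\sum_{i=1}^n a_i\max\{\ell_i(x),0\}
\]
on $\R^d$, with arbitrary $a_i\in\R$ and arbitrary affine $\ell_i$. The term $\ell_0$ could be replaced by two neurons. Since $\max\{t,0\}=(t+|t|)/2$, the neurons $|\ell_i|$ generate the same set, and we use them instead.

Put $\jx=(1+|x|^2)^{1/2}$, and let $\pi$ be the Student distribution with density proportional to $\jx^{-(d+3)}$. We write $\|\cdot\|_\pi$ for the $L_2(\pi)$ norm, and define
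\[
E_n(f)=\inf_{g\in\Sigma_n}\|f-g\|_\pi,\qquad E_n(f;\Omega)=\inf_{g\in\Sigma_n}\|f-g\|_{L_2(\Omega)}.
\]
For $0<q\leq\infty$, the approximation class $\A^\alpha_q$ is defined by the quasi-norm
\[
\|f\|_{\A^\alpha_q}=\|f\|_\pi+\big\|(2^{k\alpha}E_{2^k}(f))_{k\geq0}\big\|_{\ell_q}.
\]
Thus $\A^\alpha_\infty$ consists of the targets with $E_n(f)=O(n^{-\alpha})$.

The measure $\pi$ corresponds to the uniform measure on the sphere $\Sp\subset\R^{d+1}$. Indeed, the lift
\[
\Lift f(u)=|u_{d+1}|\,f(u_1/u_{d+1},\dots,u_d/u_{d+1})
\]
is a multiple of an isometry from $L_2(\pi)$ onto the even functions of $L_2(\Sp)$, and it sends $|w\cdot(x,1)|$ to $|w\cdot u|$. Our results for $\pi$ are therefore also results for bias-free networks on the sphere. The odd part of such a network is linear, so only even targets are of interest there.

\subsection{Weight distributions}

Consider the cosine transform $T\mu(u)=\int_{\Sp}|w\cdot u|\,\mu(dw)$. On spherical harmonics of even degree $m$, it acts as multiplication by
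\begin{equation}\label{eq:eig}
C_d\,(-1)^{m/2}\,\frac{\Gamma(\frac{m-1}2)}{\Gamma(\frac{m+d+2}2)},\qquad C_d\neq0,
\end{equation}
see \cite{rubin}. This number has modulus $\asymp(1+m)^{-s}$, so $T$ is an isomorphism from the even part of $H^{-s}(\Sp)$ onto the even part of $L_2(\Sp)$. We call $\mu_f=T^{-1}\Lift f$ the \emph{weight distribution} of $f$. It need not be a measure. We define
\[
\|f\|_{\B^\alpha}=\|\mu_f\|_{B^{d\alpha-s}_{\tau,\tau}(\Sp)},
\]
where Besov spaces on the sphere are defined by charts.

We use the following charts. For $1\leq k\leq d+1$ and $z\in\R^d$, let $w^k(z)\in\R^{d+1}$ be $z$ with a $1$ inserted in position $k$, and put
\[
T_k\nu(x)=\int|w^k(z)\cdot(x,1)|\,\nu(dz).
\]
Fix an even smooth partition of unity $(\phi_k)$ on $\Sp$, with $\phi_k$ supported in $\{|w_k|>\frac12\max_i|w_i|\}$. The map $z\mapsto w^k(z)/|w^k(z)|$ parametrizes the hemisphere $\{w_k>0\}$. We transport $2\phi_k\mu_f$ from that hemisphere to $\R^d$ and divide by $|w^k(z)|$. This gives a distribution $\nu_k(f)$ supported in $[-2,2]^d$, and $f=\sum_kT_k\nu_k(f)$.

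Next, fix an orthonormal tensor basis of Daubechies wavelets, with generators $\psi\in C^r$ supported in $[0,N]^d$. The levels are $j\geq0$, and the scaling function is included at level $0$. The integer $r\geq s+1$ is taken large enough for the exponents under discussion. An index $\lambda$ consists of a chart $k$, a level $j$, a position $z_\lambda\in2^{-j}\mathbb Z^d$ and a generator $\psi$. We keep the indices whose wavelet meets $[-2,2]^d$, and set
\[
\theta_\lambda(z)=2^{-3j/2}\psi(2^j(z-z_\lambda)),\qquad \psi_\lambda(z)=2^{j(d+3/2)}\psi(2^j(z-z_\lambda)).
\]
The \emph{coefficients} of $f$ are $c_\lambda(f)=\langle\nu_k(f),\theta_\lambda\rangle$, and the \emph{ridgelets} are $h_\lambda=T_k\psi_\lambda$. Writing $c_1^*\geq c_2^*\geq\cdots$ for the sorted moduli of a sequence $c$, its Lorentz quasi-norm is $\|c\|_{\tau,q}=\|(2^{k/\tau}c^*_{2^k})_{k\geq0}\|_{\ell_q}$.

\subsection{Characterization}

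Our main result identifies the two measures of complexity.

\begin{thm}\label{thm:main}
For all $0<\alpha<\alpha_d$, $0<q\leq\infty$ and $f\in L_2(\pi)$,
\[
\|c(f)\|_{\tau,q}\lesssim\|f\|_{\A^\alpha_q}\lesssim\|c(f)\|_{\tau,q}.
\]
In particular $\A^\alpha_\tau=\B^\alpha$, and $E_n(f)=O(n^{-\alpha})$ if and only if $c_n^*(f)=O(n^{-\alpha-1/2})$. The left inequality holds for every $\alpha>0$.
\end{thm}

\begin{proof}[Structure of the proof]
The left inequality is a compression bound: a network of width $n$ has essentially $O(n)$ coefficients (Theorem \ref{thm:compress}). The right one is a construction bound: the $n$ largest terms of the ridgelet expansion can be imitated with $O(n)$ neurons (Theorem \ref{thm:construct}). We combine them in Section \ref{sec:combine}.
\end{proof}

On a bounded domain, a network can be small while its weight distribution is large. We can still recover the exponent.

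\begin{thm}\label{thm:domain}
Let $\Omega\subset\R^d$ be bounded and open, and let $\alpha>0$.
\begin{enumerate}
\item If $\alpha<2$, then $E_n(f;\Omega)\lesssim n^{-\alpha}\|f\|_{\B^\alpha}$.
\item If $f\in L_2(\Omega)$ and $E_n(f;\Omega)=O(n^{-\alpha'})$ for some $\alpha'>\alpha$, then $\chi f\in\B^\alpha$ for every $\chi\in C_c^\infty(\Omega)$.
\end{enumerate}
Consequently, if $f$ has compact support in $\Omega$ and $0<\alpha_0\leq2$, then $E_n(f;\Omega)=O(n^{-\alpha})$ for all $\alpha<\alpha_0$ if and only if $f\in\B^\alpha$ for all $0<\alpha<\alpha_0$.
\end{thm}

\begin{proof}[Structure of the proof]
The first point uses an anisotropic form of the construction. The second combines the compression bound with an extension theorem for networks. See Section \ref{sec:domain}.
\end{proof}

Three features of these results call for comment.

\emph{Saturation:} Both ranges are sharp. A nonzero $f\in C_c^\infty$ belongs to every $\B^\alpha$, yet $E_n(f)$ cannot decay faster than $n^{-\alpha_d}$ (Proposition \ref{prop:saturation}). On a domain containing its support, the error cannot decay faster than $n^{-2}$, because on each line a network is a linear spline with at most $n$ knots; see \cite{high}.

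\emph{Rough weights:} At the Monte Carlo rate, the space $\B^{1/2}$ is defined by $\mu_f\in B^{-3/2}_{1,1}$. The weights may thus be one and a half derivatives rougher than the measures allowed in Barron-type spaces.

\emph{Scope:} Theorem \ref{thm:main} is exact up to constants. Theorem \ref{thm:domain} determines only the exponent, and its inverse part says nothing at the boundary of $\Omega$.

\section{The Space of Weight Distributions}

This section prepares the tools. Section \ref{sec:basic} collects consequences of standard theory. Section \ref{sec:points} proves the key inequality, and Section \ref{sec:random} turns a ridgelet into a random network.

\subsection{Basic Properties}\label{sec:basic}

We use three published facts.
\begin{itemize}
\item[(F1)] For $t\in\R$, $0<p\leq2$ and $r$ large enough, the $B^t_{p,p}(\R^d)$ quasi-norm is equivalent to the $\ell_p$ quasi-norm of the orthonormal wavelet coefficients weighted by $2^{j(t+d/2-d/p)}$, and the wavelet series converges in that space \cite{tr3}. Here $B^t_{2,2}=H^t$.
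\item[(F2)] On a compact manifold, smooth multipliers, diffeomorphisms and pseudodifferential operators of class $S^0_{1,0}$ are bounded on all these spaces \cite{tr2}.
\item[(F3)] Let $D\geq0$ be a self-adjoint, classical, elliptic pseudodifferential operator of order one on a compact manifold. If $b$ is a symbol of order $t$, then $b(D)$ is of class $S^t_{1,0}$. Conjugation by $e^{iaD}$, $a\in\R$, preserves the class $S^0_{1,0}$ (Egorov's theorem). See \cite[Chapters VIII and XII]{taylor}.
\end{itemize}

\begin{prop}\label{prop:basic}
We have:
\begin{enumerate}
\item $f=\sum_\lambda c_\lambda(f)h_\lambda$ and $\|c(f)\|_2\asymp\|f\|_\pi$. For every sequence $c$, $\|\sum_\lambda c_\lambda h_\lambda\|_\pi\lesssim\|c\|_2$.
\item $\|f\|_{\B^\alpha}\asymp\|c(f)\|_\tau$ for every $\alpha>0$.
\item Dilations of the input, and multiplication by any $\chi\in C_c^\infty(\R^d)$, are bounded on $\B^\alpha$.
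\end{enumerate}
\end{prop}

\begin{proof}
(1, 2) Let $\nu$ be supported in a fixed cube. Then $\Lift T_k\nu=T\mu$, where $\mu$ is the even part of the image of $|w^k|\nu$ on the sphere. Hence $\|T_k\nu\|_\pi\lesssim\|\nu\|_{H^{-s}}$, which also defines $T_k$ on distributions. By (F2), each Besov quasi-norm of $\mu_f$ is equivalent to the sum of those of the $\nu_k(f)$. For $p=\tau$ and $t=d\alpha-s$, the weight in (F1) is $2^{-js}$, including when $\alpha=0$. The weighted coefficients are exactly the $c_\lambda(f)$, and both points follow.

(3) A dilation acts on $\mu_f$ by a diffeomorphism and a smooth factor, so (F2) applies. Multiplication by $\chi$ lifts to multiplication by a smooth even function $\tilde\chi$ on $\Sp$. The operator
\[
D=\big(-\Delta+\tfrac{(d-1)^2}4\big)^{1/2}-\tfrac{d-1}2
\]
acts as $m$ on harmonics of degree $m$. Let $U$ be the member of the group $e^{iaD}$ that acts on them as $i^m$. By \eqref{eq:eig}, on even distributions we have $T=Ub(D)$ and $T^{-1}=\tilde b(D)U^{-1}$, for symbols $b$ and $\tilde b$ of orders $-s$ and $s$. Thus
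\[
\mu_{\chi f}=\tilde b(D)\,U^{-1}\tilde\chi U\,b(D)\,\mu_f.
\]
This operator has order zero by (F3), and (F2) concludes.
\end{proof}

\subsection{Point Masses Are Compressible}\label{sec:points}

Neurons correspond to point masses. An isolated cluster of point masses may persist over arbitrarily many scales. We show that it carries energy only near the two ends of that range. The reason is that the exponent $s-\frac d2=\frac32$ lies strictly between two integers.

\begin{prop}\label{prop:points}
Let $\nu$ be any linear combination of $n$ point masses on $\R^d$. For every $0<p\leq2$,
\[
\Big(\sum_\lambda|\langle\nu,\theta_\lambda\rangle|^p\Big)^{1/p}\lesssim n^{\frac1p-\frac12}\|\nu\|_{H^{-s}},
\]
where $\lambda$ ranges over the indices of one chart.
\end{prop}

\begin{proof}
Let $W$ be the support of $\nu$, and let $A=\max\{N,6\}$. In this proof, distances are measured in the sup norm, and $Q_i(x)$ is the dyadic cube of side $2^{-i}$ that contains $x$.

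\textbf{1. Local sizes.} Let $Q$ be a dyadic cube of level $j\geq0$. Call $\varphi\in C^r$ a \emph{$Q$-bump} if it is supported within distance $A2^{-j}$ of $Q$ and $|\nabla^l\varphi|\leq2^{j(l-3/2)}$ for $0\leq l\leq r$. Let $m_Q$ be the supremum of $|\langle\nu,\varphi\rangle|$ over $Q$-bumps. We claim that
\begin{equation}\label{eq:sizes}
\sum_Qm_Q^2\lesssim\|\nu\|_{H^{-s}}^2.
\end{equation}
Take bumps $\varphi_Q$ and finitely many numbers $b_Q$. Let $u_j$ be the sum of the $b_Q\varphi_Q$ of level $j$, and let $B_j$ be the $\ell_2$ norm of the corresponding $b_Q$. Bounded overlap gives $\|u_j\|_{H^t}\lesssim2^{j(t-s)}B_j$ for $t=0$ and $t=r$, and hence in between. For $i\leq j$,
\[
|\langle u_i,u_j\rangle_{H^s}|\leq\|u_i\|_{H^{s+1}}\|u_j\|_{H^{s-1}}\lesssim2^{i-j}B_iB_j.
\]
Therefore $\|\sum b_Q\varphi_Q\|_{H^s}\lesssim\|b\|_2$, and \eqref{eq:sizes} follows by duality.

\textbf{2. Few cubes are critical.} Call a level $i\geq0$ \emph{critical} for $x\in W$ if $i=0$, or if some $y\in W$ satisfies $2^{-i}<|x-y|\leq A2^{-i}$. Let $\mathcal C$ be the set of all cubes $Q_i(x)$ with $i$ critical for $x$. We show that $|\mathcal C|\lesssim n$, by the counting argument behind compressed quadtrees and net trees \cite{hp}.

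At most $n$ cubes of $\mathcal C$ have level zero. Choose an integer $a$ with $2^a\geq A+1$, and nested sets $W_{-a}\subset W_{-a+1}\subset\cdots\subset W$ such that $W_i$ is maximal with mutual distances larger than $2^{-i}$. Suppose that $2^{-i}<|x-y|\leq A2^{-i}$. Pick $x',y'\in W_{i+1}$ within $2^{-i-1}$ of $x,y$. They are distinct, and $|x'-y'|\leq2^{a-i}$, so they are not both in $W_{i-a}$. One of them thus enters the nested family at a level in $(i-a,i+1]$, and it lies within $(A+1)2^{-i}$ of $x$. Charge $Q_i(x)$ to that point. Each point is charged at no more than $a+1$ levels, and by $O(1)$ cubes at each level.

\textbf{3. The other levels.} For each $\lambda$ with $\langle\nu,\theta_\lambda\rangle\neq0$, choose a point $x\in W$ in the support of $\theta_\lambda$. Let $j$ be the level of $\lambda$. Let $j_0\leq j\leq j_1$ be the nearest critical levels for $x$ on either side, where $j_1=\infty$ is allowed. We claim that
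\begin{equation}\label{eq:ends}
|\langle\nu,\theta_\lambda\rangle|\lesssim2^{-(j-j_0)/2}m_{Q_{j_0}(x)}+2^{-(j_1-j)/2}m_{Q_{j_1}(x)},
\end{equation}
with no second term if $j_1=\infty$. If $j$ is critical, this holds because $\theta_\lambda$ is a bounded multiple of a $Q_j(x)$-bump. Otherwise $j_0<j<j_1$, and
\begin{equation}\label{eq:empty}
\text{no }y\in W\text{ satisfies }\ 2^{1-j_1}<|x-y|\leq A2^{-j_0-1}.
\end{equation}
Fix a smooth $\zeta$ that equals $1$ on $[-2,2]^d$ and is supported in $[-3,3]^d$, and put $\zeta_i(z)=\zeta(2^i(z-x))$. Let $P$ be the first-order Taylor polynomial of $\theta_\lambda$ at $x$. Then
\[
\theta_\lambda=\zeta_{j_0}P+\zeta_{j_1}(\theta_\lambda-P)\qquad\text{on }W.
\]
Indeed, both cutoffs equal $1$ at the points enclosed by the annulus \eqref{eq:empty}, and all three functions vanish at the points beyond it. If $j_1=\infty$, the only enclosed point is $x$, and the last term is omitted.

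We have $|\nabla^l\theta_\lambda|\lesssim2^{j(l-3/2)}$. The formulas of Taylor and Leibniz then give, for $0\leq l\leq r$,
\begin{align*}
|\nabla^l(\zeta_{j_0}P)|&\lesssim2^{-j/2}\,2^{j_0(l-1)}=2^{-(j-j_0)/2}\,2^{j_0(l-3/2)},\\
|\nabla^l(\zeta_{j_1}(\theta_\lambda-P))|&\lesssim2^{j/2}\,2^{j_1(l-2)}=2^{-(j_1-j)/2}\,2^{j_1(l-3/2)}.
\end{align*}
This proves \eqref{eq:ends}.

\textbf{4. Summation.} Fix $Q\in\mathcal C$ and a level $j$. Consider the indices of level $j$ for which $Q$ appears in \eqref{eq:ends}. Their chosen points all lie in $Q$, and they are within $2^{-j}$ of each other. This is immediate if $Q$ has level at least $j$, and otherwise it follows from \eqref{eq:empty}. There are therefore only $O(1)$ such indices. Summing the geometric series over $j$ and applying H\"older's inequality, we obtain
\[
\sum_\lambda|\langle\nu,\theta_\lambda\rangle|^p\lesssim\sum_{Q\in\mathcal C}m_Q^p\leq|\mathcal C|^{1-p/2}\Big(\sum_Qm_Q^2\Big)^{p/2}.
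\]
Steps 1 and 2 conclude the proof.
\end{proof}

\subsection{Ridgelets as Random Networks}\label{sec:random}

In the other direction, we replace a wavelet by point masses. We do so without bias, so that the errors made on different wavelets are orthogonal in expectation. Let $\Omega_0$ be the open ball of radius $1/(\sqrt d(N+2))$ around the origin, and let
\[
\gamma_r=\Big(\frac12+\frac{d-1}r\Big)^{-1},
\]
which tends to $2$ as $r\to\infty$.

\begin{prop}\label{prop:random}
For every $\lambda$ and every real $m\geq1$:
\begin{enumerate}
\item there is a random network $G$ of width $\lesssim m$ with $\mathbb EG=h_\lambda$ and $\|G-h_\lambda\|_\pi\lesssim m^{-\alpha_d}$;
\item there is a random network $G$ of width $\lesssim m$ with $\mathbb EG=h_\lambda$ on $\Omega_0$ and $\|G-h_\lambda\|_{L_2(\Omega_0)}\lesssim m^{-\gamma_r}$.
\end{enumerate}
\end{prop}

\begin{proof}
For positive integers $l_1,\dots,l_d$, let $\Gamma$ be a uniformly random translate of the grid $\prod_il_i^{-1}\mathbb Z$. Let $I\varphi$ be the affine interpolant of $\varphi$ at the origin and the $d$ coordinate vectors. With $\psi$ the generator of $\lambda$, define two measures by
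\[
\langle e',\varphi\rangle=\frac1{l_1\cdots l_d}\sum_{z\in\Gamma}\psi(z)\varphi(z)-\int\psi\varphi,\qquad\langle e,\varphi\rangle=\langle e',\varphi-I\varphi\rangle.
\]
The measure $e$ has mean zero, is supported in $[0,N]^d$, and annihilates affine functions. Moreover, $\psi+e$ consists of $O(l_1\cdots l_d)$ point masses. Rescale it by
\[
\langle e_\lambda,\varphi\rangle=2^{3j/2}\langle e,\varphi(z_\lambda+2^{-j}\,\cdot)\rangle.
\]
Then $G=T_k(\psi_\lambda+e_\lambda)$ is a network of width $O(l_1\cdots l_d)$ with mean $h_\lambda$.

(1) Take every $l_i$ equal to $l=\lceil m^{1/d}\rceil$. The number $\langle e',\varphi\rangle$ is the sum, with unimodular factors, of the Fourier coefficients of the periodization of $\psi\varphi$ at the nonzero points of $l\mathbb Z^d$. Since $2s>d$, the Cauchy--Schwarz inequality gives
\[
|\langle e',\varphi\rangle|\lesssim l^{-s}\|\varphi\|_{H^s([0,N]^d)}.
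\]
The same holds for $e$, because $I$ is bounded on that space.

Now let $\varphi\in H^s(\R^d)$, let $P$ be its first-order Taylor polynomial at $z_\lambda$, and put $\varphi^\sharp=2^{3j/2}(\varphi-P)(z_\lambda+2^{-j}\,\cdot)$. Then $\langle e_\lambda,\varphi\rangle=\langle e,\varphi^\sharp\rangle$. The embedding $H^s\subset C^{1,1/2}$ gives $|\varphi^\sharp|\lesssim\|\varphi\|_{H^s}$ on $[0,N]^d$. The seminorm of order $s$ is unchanged by this rescaling. Hence $\|\varphi^\sharp\|_{H^s([0,N]^d)}\lesssim\|\varphi\|_{H^s}$, and
\[
\|G-h_\lambda\|_\pi\lesssim\|e_\lambda\|_{H^{-s}}\lesssim l^{-s}\leq m^{-\alpha_d}.
\]

(2) If $k=d+1$, none of the neurons $z\cdot x+1$ that make up $h_\lambda$ changes sign on $\Omega_0$. Then $h_\lambda$ is affine there, and we take that affine function.

If $k\leq d$, write $z=(a,b)\in\R^{d-1}\times\R$, and let $y$ collect the coordinates of $x$ other than $x_k$. Take $l_d=l=\lceil m^{\gamma_r/2}\rceil$ and $l_1=\dots=l_{d-1}=M=\lceil m^{\gamma_r/r}\rceil$, so that $lM^{d-1}\lesssim m$. We have
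\[
(G-h_\lambda)(x)=2^{j/2}\big\langle e,\,|v+a\cdot y+b|\big\rangle,\qquad v=2^j\,w^k(z_\lambda)\cdot(x,1).
\]
Since $e$ annihilates affine functions, this vanishes unless $|v|\lesssim1$. That condition defines a subset of $\Omega_0$ of volume $O(2^{-j})$. It thus suffices to bound the bracket by $O(l^{-2}+M^{-r})$ on this subset.

Recall that the shifted rectangle rule of step $h$, applied to a compactly supported function whose derivative of order $i$ is a bounded measure, has error $O(h^i)$. We first apply this in the variable $b$, with $i=2$. The resulting integral
\[
\int\psi(a,b)\,|v+a\cdot y+b|\,db=\int\psi(a,b-a\cdot y)\,|v+b|\,db
\]
has bounded derivatives in $a$ up to order $r$. We then apply the rule in each coordinate of $a$, with $i=r$. This bounds the contribution of $e'$. The same argument applies to the affine interpolant, whose coefficients are bounded.
\end{proof}

\section{Approximation by Shallow Networks}

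We now prove the main results. For $f\in L_2(\pi)$ and $k\geq0$, write
\[
a_k=E_{2^k}(f),\qquad b_k=\Big(\sum_{i>2^k}c_i^*(f)^2\Big)^{1/2},
\]
and put $a_{-1}=b_{-1}=\|f\|_\pi$. We bound each sequence in terms of the other.

\subsection{Compression Bound}

\begin{thm}\label{thm:compress}
For $0<p\leq2$, $n\geq1$ and $g\in\Sigma_n$,
\begin{equation}\label{eq:bernstein}
\|c(g)\|_p\lesssim n^{\frac1p-\frac12}\|g\|_\pi.
\end{equation}
Furthermore, for every $\beta>0$,
\[
b_K\lesssim\max_{-1\leq k\leq K}2^{-\beta(K-k)}a_k.
\]
\end{thm}

\begin{proof}
(1) By dominated convergence, an affine function $\ell_0$ is the $L_2(\pi)$ limit of $(|1+h\ell_0|-1)/h$ as $h\to0$. So $g$ is a limit of combinations of $n+2$ functions $|w\cdot(x,1)|$. For such a combination, each $\nu_k$ has at most $n+2$ atoms, and \eqref{eq:bernstein} follows from Proposition \ref{prop:points}. It passes to the limit by Fatou's lemma.

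(2) We may assume that $f\neq0$. Let $M=\max_{-1\leq k\leq K}2^{\beta k}a_k$ and $\frac1p=\beta+\frac32$. Choose $g_k\in\Sigma_{2^k}$ with $\|f-g_k\|_\pi\leq2^{1-\beta k}M$, and put $g_{-1}=0$. By \eqref{eq:bernstein}, $\|c(g_k-g_{k-1})\|_p\lesssim2^kM$. Summing $p$-th powers gives $\|c(g_K)\|_p\lesssim2^KM$.

Removing the $2^K$ largest entries of a sequence $c$ leaves an $\ell_2$ norm of at most $2^{-K(1/p-1/2)}\|c\|_p$. Therefore
\[
b_K\lesssim\|f-g_K\|_\pi+2^{-K(\beta+1)}\,2^KM\lesssim2^{-\beta K}M.\qedhere
\]
\end{proof}

\subsection{Construction Bound}

\begin{thm}\label{thm:construct}
For $0<\beta<\alpha_d$,
\[
a_K\lesssim\max_{-1\leq k\leq K}2^{-\beta(K-k)}b_k.
\]
The same bound holds for $E_{2^K}(f;\Omega_0)$ when $0<\beta<\gamma_r$.
\end{thm}

\begin{proof}
We treat both cases together, writing $\|\cdot\|$ for the relevant norm and $\gamma$ for $\alpha_d$ or $\gamma_r$. Fix $\beta<\beta'<\gamma$, and order the expansion $f=\sum_ic_ih_i$ by decreasing $|c_i|$.

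For $i\leq n$, draw independent networks $G_i$ from Proposition \ref{prop:random}, with budgets $m_i=(n/i)^{\beta'/\gamma}$. Since $\beta'<\gamma$, the network $g=\sum_{i\leq n}c_iG_i$ has width $O(\sum_im_i)=O(n)$. By independence and Proposition \ref{prop:basic},
\[
\mathbb E\|f-g\|^2=\Big\|\sum_{i>n}c_ih_i\Big\|^2+\sum_{i\leq n}c_i^2\,\mathbb E\|G_i-h_i\|^2\lesssim\sum_ic_i^2\min\{1,i/n\}^{2\beta'}.
\]
Take $n\asymp2^K$, small enough that the width is at most $2^K$. This is possible except for boundedly many $K$, for which $g=0$ suffices. Grouping the indices dyadically bounds the last sum by $O(\sum_{k=-1}^K2^{-2\beta'(K-k)}b_k^2)$. Since $\beta'>\beta$, the claim follows.
\end{proof}

\subsection{Combining the Two Bounds}\label{sec:combine}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $\beta>\alpha$. For $q<\infty$, Theorem \ref{thm:compress} gives
\[
\sum_K(2^{K\alpha}b_K)^q\lesssim\sum_K\sum_{k\leq K}2^{-q(\beta-\alpha)(K-k)}(2^{k\alpha}a_k)^q\lesssim\sum_k(2^{k\alpha}a_k)^q.
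\]
If $\alpha<\beta<\alpha_d$, Theorem \ref{thm:construct} gives the reverse inequality. The case $q=\infty$ is the same with suprema. Finally, $\|(2^{k\alpha}b_k)_{k\geq-1}\|_{\ell_q}\asymp\|c(f)\|_{\tau,q}$, by the classical description of best $n$-term approximation in $\ell_2$ \cite[Section 5]{devore}. For $q=\tau$, Proposition \ref{prop:basic} identifies this with $\|f\|_{\B^\alpha}$.
\end{proof}

The geometry of the approximation classes can now be read from that of sequence spaces.

\begin{cor}\label{cor:convex}
For $\alpha<\frac12$, the quasi-norm of $\A^\alpha_\infty$ is equivalent to the norm
\[
\sup_{\Lambda}|\Lambda|^{\alpha-\frac12}\sum_{\lambda\in\Lambda}|c_\lambda(f)|,
\]
where $\Lambda$ ranges over nonempty finite sets. For $\frac12\leq\alpha<\alpha_d$, it is not equivalent to any norm.
\end{cor}

\begin{proof}
If $\tau>1$, then $mc_m^*\leq\sum_{i\leq m}c_i^*\lesssim m^{1-1/\tau}\|c\|_{\tau,\infty}$, which proves the first claim.

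Now let $\tau\leq1$. Choose $m$ wavelets of chart $d+1$ supported in $(-\frac12,\frac12)^d$, where $\phi_{d+1}=1$. Any sequence $c$ on these indices satisfies $c(\sum c_\lambda h_\lambda)=c$. The $m$ cyclic shifts of $(i^{-1/\tau})_{i\leq m}$ therefore give targets with bounded quasi-norms. Their average has quasi-norm $\asymp m^{1/\tau-1}\sum_{i\leq m}i^{-1/\tau}$, which is unbounded in $m$.
\end{proof}

The range of Theorem \ref{thm:main} cannot be extended.

\begin{prop}\label{prop:saturation}
If $f\in C_c^\infty(\R^d)$ is nonzero, then $f\in\B^\alpha$ for every $\alpha>0$, and $\inf_nn^{\alpha_d}E_n(f)>0$.
\end{prop}

\begin{proof}
The function $\Lift f$ is smooth, and so is $\mu_f$ by \eqref{eq:eig}. This proves the first claim. Some $\nu_k(f)$ has constant sign and is bounded away from zero on a cube. As in Theorem \ref{thm:compress}, it suffices to consider networks $g$ for which $\nu_k(g)$ has at most $n+2$ atoms.

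Divide the cube into $l^d\geq2(n+2)$ equal cubes, with $l\asymp n^{1/d}$. At least half of them have no atom in their interior. Put a rescaled copy of a fixed nonnegative bump of height one in each of those, and call the sum $\varphi$. Then $\|\varphi\|_{H^s}=O(l^s)$, while $|\langle\nu_k(f-g),\varphi\rangle|$ is bounded below independently of $n$. So $\|f-g\|_\pi\geq c_fl^{-s}$ for some $c_f>0$.
\end{proof}

\subsection{Bounded Domains}\label{sec:domain}

To use \eqref{eq:bernstein} locally, we need to control a network on all of $\R^d$ by its values on a ball. A crude polynomial bound is enough, because interpolation will remove almost all of the loss.

\begin{prop}\label{prop:extension}
Fix a ball $B$, and let $4B$ be the concentric ball of four times the radius. For every $n\geq1$ and $g\in\Sigma_n$, there is $\tilde g\in\Sigma_n$ with $\tilde g=g$ on $B$ and
\[
\|\tilde g\|_\pi\lesssim n^7\|g\|_{L_2(4B)}.
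\]
\end{prop}

\begin{proof}
An affine change of variables preserves $\Sigma_n$ and changes the density of $\pi$ by a bounded factor. We may thus assume that $B$ is the unit ball and that $\|g\|_{L_2(4B)}=1$. Write $g=\ell_0+\sum_ia_i|\ell_i|$, where $\ell_i(x)=\omega_i\cdot x-t_i$, $|\omega_i|=1$, and the hyperplanes are distinct. Give affine functions the norm $\|\omega\cdot x-t\|=|\omega|+|t|$, and define the distance between two neurons as $\min_\pm\|\ell_i\pm\ell_k\|$.

\textbf{1. Clusters.} An \emph{$\eta$-cluster} is a connected component of the graph that joins neurons at distance less than $\eta$. Its diameter is less than $n\eta$, and its distance to the other neurons is at least $\eta$.

Let $\delta=1/(10n)$. We \emph{keep} the $\delta$-clusters that contain a neuron with $|t_i|\leq1$. The other neurons are affine on $B$, and the kept ones satisfy $|t_i|\leq1.1$. Within each kept cluster, we choose signs so that the distances equal $\|\ell_i-\ell_k\|$.

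\textbf{2. The sum over a cluster.} Let $S$ be an $\eta$-cluster of kept neurons, with $\eta\leq\delta$. Fix $i\in S$, and put $P_S=\sum_{k\in S}a_k\ell_k$. We claim that
\begin{equation}\label{eq:cluster}
|P_S(x)|\lesssim n^4\eta^{-3/2}\big(n\eta\jx+|\ell_i(x)|\big)\qquad\text{for all }x\in\R^d.
\end{equation}
Rotate the coordinates so that $x=(y,t)$ and $\ell_i=t-t_i$. On the cylinder $\{|y|\leq1,\,|t|\leq3\}\subset4B$, each $k\in S$ satisfies $|\ell_k-\ell_i|<4n\eta$. So $\ell_k(y,\cdot)$ is increasing, and its zero $z_k(y)$ is within $4n\eta$ of $t_i$.

For $k\in S$ and a neuron $m\notin S$, consider the affine function $p(y)=\ell_m(y,z_k(y))$. We have $\ell_m=p+\kappa\ell_k$ for a scalar $\kappa$. Since $\omega_m$ and $\omega_k$ are unit vectors, $\big||\kappa|-1\big|\leq\|p\|$. The distance between $k$ and $m$ is therefore $O(\|p\|)$, which shows that $\|p\|\gtrsim\eta$.

An affine function satisfies $|p(y)|\leq\epsilon\|p\|$ on at most an $O(\epsilon)$ fraction of the unit ball. Let $\rho=c\eta/n^2$, with $c>0$ a small constant. By a union bound and Markov's inequality, at least half of the points $y$ of the unit ball satisfy both
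\[
|\ell_m(y,z_k(y))|>\rho\quad\text{for all }k\in S,\ m\notin S,\qquad\|g(y,\cdot)\|_{L_2(-3,3)}\lesssim1.
\]

Fix such a $y$, and consider a connected component $J$ of $\bigcup_{k\in S}(z_k(y)-\rho,z_k(y)+\rho)$. No neuron outside $S$ vanishes on $J$, and $g(y,\cdot)$ is affine on the two end intervals of $J$ of length $\rho$. The right affine piece minus the left one equals $2\sum a_k\ell_k(y,\cdot)$, summed over the $k\in S$ with $z_k(y)\in J$.

Thus $2P_S(y,\cdot)$ is a signed sum of at most $2n$ affine functions. Each of them has $L_2$ norm $O(1)$ on an interval of length $\rho$ within $5n\eta$ of $t_i$. It follows that, for all $t\in\R$,
\[
|P_S(y,t)|\lesssim n\rho^{-3/2}(n\eta+|t-t_i|).
\]
Write $P_S(y,t)=p_0(y)+\kappa_0(t-t_i)$. We obtain $|\kappa_0|\lesssim n^4\eta^{-3/2}$, and $|p_0|\lesssim n^5\eta^{-1/2}$ on half of the unit ball. Since $p_0$ is affine, $\|p_0\|\lesssim n^5\eta^{-1/2}$. This proves \eqref{eq:cluster}.

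\textbf{3. Reassembling the network.} The $\eta$-clusters of kept neurons, for $0<\eta\leq\delta$, form a forest of at most $2n$ sets, whose leaves are singletons. For each such $S$, choose $i_S\in S$, and let $\eta_S$ be the largest $\eta\leq\delta$ for which $S$ is an $\eta$-cluster. If $S$ has a parent, the parent is connected by edges of length at most $\eta_S$, so its diameter is at most $n\eta_S$.

Let $g_0$ be the sum of the kept terms $a_k|\ell_k|$, and let $x$ lie on none of the hyperplanes. Partition the kept neurons into the maximal sets $S$ of the forest on which the sign of $\ell_k(x)$ is constant. Then $g_0(x)=\sum_S\pm P_S(x)$. For each of these sets, $x$ belongs to
\[
V_S=\{x:|\ell_{i_S}(x)|\leq20\,n\eta_S\jx\}.
\]
For a root, this holds because $20n\eta_S=2$. For any other set, it holds because the parent contains a neuron of the opposite sign at $x$.

On $V_S$, \eqref{eq:cluster} gives $|P_S(x)|\lesssim n^5\eta_S^{-1/2}\jx$. The set $V_S$ lifts to a band of width $O(n\eta_S)$ on the sphere, so $\int_{V_S}\jx^2\,d\pi\lesssim n\eta_S$. Therefore
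\[
\|g_0\|_\pi\leq\sum_S\|1_{V_S}P_S\|_\pi\lesssim n^{13/2}.
\]
Finally, $g-g_0$ agrees on $B$ with an affine function $\ell$, and $\|\ell\|_\pi\lesssim\|\ell\|_{L_2(B)}\lesssim n^{13/2}$. We take $\tilde g=g_0+\ell$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:domain}]
(1) By Proposition \ref{prop:basic}, we may dilate so that $\Omega\subset\Omega_0$, after choosing $r$ with $\gamma_r>\alpha$. We have $b_k\lesssim2^{-k\alpha}\|c(f)\|_\tau$. Theorem \ref{thm:construct}, with $\beta=\alpha$, gives the claim.

(2) By a partition of unity, we may assume that $\chi$ is supported in a ball $B$ with $4B\subset\Omega$. Let $\beta>\alpha$ and $\frac1p=\beta+\frac12$. For $g\in\Sigma_n$ we have $\chi g=\chi\tilde g$. Proposition \ref{prop:basic}, inequality \eqref{eq:bernstein} and Proposition \ref{prop:extension} then give
\[
\|c(\chi g)\|_p\lesssim\|c(\tilde g)\|_p\lesssim n^{\beta+7}\|g\|_{L_2(\Omega)}.
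\]
On the other hand, $\|c(\chi g)\|_2\lesssim\|g\|_{L_2(\Omega)}$. H\"older's inequality between $\ell_p$ and $\ell_2$ yields
\[
\|c(\chi g)\|_\tau\lesssim n^{\alpha+7\alpha/\beta}\|g\|_{L_2(\Omega)}.
\]
Choose $\beta$ so large that $\alpha+7\alpha/\beta<\alpha'$. Take $g_k\in\Sigma_{2^k}$ with $\|f-g_k\|_{L_2(\Omega)}=O(2^{-k\alpha'})$, and put $g_{-1}=0$. The series $\chi f=\sum_k\chi(g_k-g_{k-1})$ converges in $L_2(\pi)$, and the $\ell_\tau$ quasi-norms of the coefficients of its terms decay geometrically. So $\chi f\in\B^\alpha$.

For the last statement, take $\chi=1$ on the support of $f$.
\end{proof}

The construction bound also applies to classical smoothness. The following rate is proved in \cite{pet98,msx} for $t\leq\frac{d+3}2$.

\begin{cor}
For bounded $\Omega$ and $0<t<2d$, we have $E_n(f;\Omega)\lesssim n^{-t/d}\|f\|_{H^t(\R^d)}$.
\end{cor}

\begin{proof}
Choose $r$ with $\gamma_r>t/d$, dilate so that $\Omega\subset\Omega_0$, and multiply $f$ by a cutoff equal to one on $\Omega_0$. Then $\Lift f\in H^t(\Sp)$, so $\mu_f\in H^{t-s}(\Sp)$. By (F1), the coefficients of level at least $j$ have $\ell_2$ norm $\lesssim2^{-jt}\|f\|_{H^t}$, and there are $O(2^{jd})$ others. Hence $b_k\lesssim2^{-kt/d}\|f\|_{H^t}$, and Theorem \ref{thm:construct} applies.
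\end{proof}

\section{Conclusion}

Below saturation, the width that a shallow ReLU network needs on the sphere is governed by the sparsity of one fixed linear transform of the target. Keeping the largest coefficients and sampling neurons on random grids achieves the same rate as optimizing all the weights without restriction. In the other direction, computing the coefficients of a particular target gives a lower bound against every shallow network, however large its weights.

Some questions remain. On bounded domains we have not determined the finer spaces behind the exponent. We have also not described the boundary, where neurons that cut off small caps are cheaper than the others \cite{dnps}. Finally, our reduction to point masses uses the $L_2$ norm, and errors measured in other norms will need a different argument.

\begin{thebibliography}{99}\small
\bibitem{bach} F. Bach. Breaking the curse of dimensionality with convex neural networks. \emph{JMLR} 18, 2017.
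\bibitem{barron} A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Trans. Inform. Theory} 39, 1993.
\bibitem{blm} J. Bourgain, J. Lindenstrauss, V. Milman. Approximation of zonoids by zonotopes. \emph{Acta Math.} 162, 1989.
\bibitem{candes} E. Cand\`es. \emph{Ridgelets: Theory and Applications}. PhD thesis, Stanford, 1998.
\bibitem{ties} E. Cand\`es. New ties between computational harmonic analysis and approximation theory. In \emph{Approximation Theory X}, 2002.
\bibitem{devore} R. DeVore. Nonlinear approximation. \emph{Acta Numerica} 7, 1998.
\bibitem{dhp} R. DeVore, B. Hanin, G. Petrova. Neural network approximation. \emph{Acta Numerica} 30, 2021.
\bibitem{dnps} R. DeVore, R. Nowak, R. Parhi, J. Siegel. Weighted variation spaces and approximation by shallow ReLU networks. \emph{Appl. Comput. Harmon. Anal.} 74, 2025.
\bibitem{dr} R. DeVore, A. Ron. Approximation using scattered shifts of a multivariate function. \emph{Trans. Amer. Math. Soc.} 362, 2010.
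\bibitem{emw} W. E, C. Ma, L. Wu. The Barron space and the flow-induced function spaces for neural network models. \emph{Constr. Approx.} 55, 2022.
\bibitem{giles} M. Giles. Multilevel Monte Carlo methods. \emph{Acta Numerica} 24, 2015.
\bibitem{gknv} R. Gribonval, G. Kutyniok, M. Nielsen, F. Voigtlaender. Approximation spaces of deep neural networks. \emph{Constr. Approx.} 55, 2022.
\bibitem{hp} S. Har-Peled. \emph{Geometric Approximation Algorithms}. AMS, 2011.
\bibitem{ht} J. He, Z. Tian. Sharp Sobolev sandwich and approximation rates of Radon-domain $L^p$ ridge integral spaces for ReLU$^k$ networks. arXiv:2606.24795, 2026.
\bibitem{jacot} A. Jacot. Deep learning as a convex paradigm of computation: minimizing circuit size with ResNets. arXiv:2511.20888, 2025.
\bibitem{lmsx} Y. Liu, T. Mao, J. Siegel, J. Xu. Parameter bounds and inverse approximation for linearized ReLU$^k$ networks on the sphere. arXiv:2611.00656, 2026.
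\bibitem{msx} T. Mao, J. Siegel, J. Xu. Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform. arXiv:2408.10996, 2024.
\bibitem{mnpw} H. Mhaskar, F. Narcowich, J. Prestin, J. Ward. $L^p$ Bernstein estimates and approximation by spherical basis functions. \emph{Math. Comp.} 79, 2010.
\bibitem{owss} G. Ongie, R. Willett, D. Soudry, N. Srebro. A function space view of bounded norm infinite width ReLU nets: the multivariate case. \emph{ICLR}, 2020.
\bibitem{pn} R. Parhi, R. Nowak. Banach space representer theorems for neural networks and ridge splines. \emph{JMLR} 22, 2021.
\bibitem{pet88} P. Petrushev. Direct and converse theorems for spline and rational approximation and Besov spaces. In \emph{Function Spaces and Applications}, Lecture Notes in Math. 1302, 1988.
\bibitem{pet98} P. Petrushev. Approximation by ridge functions and neural networks. \emph{SIAM J. Math. Anal.} 30, 1998.
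\bibitem{rubin} B. Rubin. \emph{Introduction to Radon Transforms}. Cambridge University Press, 2015.
\bibitem{high} J. Siegel, J. Xu. High-order approximation rates for shallow neural networks with cosine and ReLU$^k$ activation functions. \emph{Appl. Comput. Harmon. Anal.} 58, 2022.
\bibitem{sx} J. Siegel, J. Xu. Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. \emph{Found. Comput. Math.} 24, 2024.
\bibitem{taylor} M. Taylor. \emph{Pseudodifferential Operators}. Princeton University Press, 1981.
\bibitem{tr2} H. Triebel. \emph{Theory of Function Spaces II}. Birkh\"auser, 1992.
\bibitem{tr3} H. Triebel. \emph{Theory of Function Spaces III}. Birkh\"auser, 2006.
\end{thebibliography}

\end{document}
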